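\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\F}{\mathbb F}
\newcommand{\E}{\mathbb E}
\newcommand{\V}{\mathcal V}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Asymptotically Optimal Redundancy of Binary Function-Correcting Codes for Monomial Mappings with a Fixed Number of Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $f(x)=x^n$ take $M$ nonzero values on $\F_{2^k}$, and fix the number $t$ of errors. We show that, for every exponent and every basis, the optimal redundancy of a function-correcting code for $f$ is $\min\{\log M,t\log k\}+O(\log\log k)$. In two regimes we determine it up to an additive constant. If $M\ge k^t$, it is $t\log k+O(1)$. If $M=k^{\mu+o(1)}$, where $\mu<t$ is not a positive even integer, it is $\log M+(t-1-\lfloor\mu/2\rfloor)\log\log(4M)+O(1)$. The upper bounds hold for all functions with the same number of values, so in these regimes monomials are the hardest functions to protect, up to $O(1)$ bits. For $2<\mu<t$ our construction beats both encoding the message and encoding the function value. The matching converse is a new sphere-packing bound, valid over every fixed finite field.
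\end{abstract}

\section{Introduction}
A receiver often needs only one function of a message to survive the channel. Function-correcting codes (FCCs), introduced by Lenz et al.\ \cite{lenz}, are systematic codes designed for this purpose. Two constructions apply to every function with $M$ values on $k$-bit messages. For a fixed number $t$ of errors, protecting the whole message costs $t\log k+O(1)$ bits. Appending an encoding of the function value costs $\log M+(t-1)\log\log M+O(1)$ bits.

Sharper bounds are known for functions with special structure, including linear functions \cite{premlal}, the Hamming weight \cite{ge} and locally bounded functions \cite{local}. General bounds over finite fields appear in \cite{ly}, and a formulation through partitions appears in \cite{partition}.

Jagatti and Rajan \cite{source} (see also \cite{wg}) studied the monomials $f(x)=x^n$ on $\F_{q^k}$ and gave a Plotkin-type lower bound on their redundancy. If $f$ has $M$ nonzero values, that bound is at most $(2t+1)q/(q-1)-k(1-1/M)$, so it is negative when $M\ge2$ and $k$ is large compared with $t$. This leaves open how much redundancy a monomial needs. To our knowledge, it was also unknown whether the better of the two generic constructions is optimal for the worst function with $M$ values.

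In this paper, we address the two questions together. The main contributions are the following.
\begin{itemize}
\item For every function with $M$ values, we show that a parity code with $4M$ words and distance $2t-i$ can replace one of distance $2t$, under an explicit condition on $M$ (Theorem~\ref{thm:upper}). For fixed $q,t$, $2\le i<2t$ and large $k$, it suffices that $M\ge k^{i+\varepsilon}$.

\item For monomials, with $q$, $t$, $\varepsilon$ and $1\le j\le t$ fixed and $M\le k^{\min\{t,2j\}-\varepsilon}$, we prove that the parity space must asymptotically have the volume of $M$ balls of radius $t-j$ (Theorem~\ref{thm:packing}). Ordinary sphere packing gives this only for $M$ up to about $k^j$.

\item For $q=2$ and fixed $t$, we determine the optimal redundancy of every monomial up to $O(\log\log k)$. The error is $O(1)$ when $M\ge k^t$, and when $M=k^{\mu+o(1)}$ with $\mu<t$ not a positive even integer (Theorem~\ref{thm:main}). For all $q,k,t$ we determine the redundancy up to a factor depending only on $q$ (Theorem~\ref{thm:order}).
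\end{itemize}

Several ingredients of the proofs are established techniques. Multiplicative characters serve as almost independent random variables in \cite{aghp,bfmm}. We also use the repeated Cauchy--Schwarz argument of \cite{bns}, the trace method of \cite{fk}, the idea of replacing sparse factors one at a time from \cite{cfz}, and a positivity argument in the style of \cite{delsarte}. The construction uses peeling, as in hashing \cite{mwhc}.

\subsection{Notations}
Logarithms are binary, and $d_H$ is the Hamming distance. The size of a ball of radius $i$ in $\F_q^k$ is $V(k,i)$. The least length of a $q$-ary code with $M$ words and minimum distance at least $d$ is $N(M,d)$. For real functions on $\F_q^k$, we write $\E g$ for the average of $g$, and set $\langle g,g'\rangle=\E gg'$ and $\|g\|^2=\E g^2$. For matrices and operators, $\|\cdot\|$ is the spectral norm. The indicator of a set $Z$ is $\one_Z$.

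\section{Preliminaries}
We identify $\F_{q^k}$ with $\F_q^k$ through an arbitrary basis. None of our bounds depends on this choice. Throughout, $t\ge1$.

\subsection{Function-Correcting Codes}
\begin{definition}[\cite{lenz}]
An encoding $x\mapsto(x,p(x))$ with $p:\F_q^k\to\F_q^r$ is an $(f,t)$-FCC if
\[
d_H(x,x')+d_H(p(x),p(x'))\ge2t+1
\]
whenever $f(x)\ne f(x')$. The least possible $r$ is the optimal redundancy $r_f(k,t)$.
\end{definition}

Every nonconstant $f$ satisfies \cite{lenz,ly}
\begin{equation}\label{eq:known}
2t\le r_f(k,t)\le N(|\mathrm{Im}(f)|,2t).
\end{equation}
For $q=2$ and fixed $t,d\ge1$, shortened and extended BCH codes \cite{ms} give
\begin{align}
r_f(k,t)&\le t\log k+O(1),\label{eq:bch1}\\
N(M,2d)&\le\log M+(d-1)\log\log(4M)+O(1).\label{eq:bch2}
\end{align}

\subsection{Monomial Mappings and Quasirandomness}
For $f(x)=x^n$ with $n\ge1$, put $\ell=\gcd(n,q^k-1)$. Then $f$ has $M=(q^k-1)/\ell$ nonzero values, and their preimages are the cosets of the subgroup of order $\ell$ in $\F_{q^k}^*$.

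\begin{definition}
A function $f$ on $\F_q^k$ is \emph{$M$-quasirandom} if there is a set $\V$ of $M$ values such that
\[
\bigl|\Pr_x[f(x+y_l)=v_l\text{ for all }l\le L]-M^{-L}\bigr|\le q^{-k/3}
\]
for all $L\le k$, all distinct $y_1,\dots,y_L$ and all $v_1,\dots,v_L\in\V$.
\end{definition}

In the \emph{independent model}, the values of $f$ are independent and uniform on $\V$. Let $|\xi|\le1$, and let $\bar\xi$ be the mean of $\xi$ on $\V^L$. Summing over patterns of values gives
\begin{equation}\label{eq:transfer}
\bigl|\E_x\xi(f(x+y_1),\dots,f(x+y_L))-\bar\xi\bigr|\le2M^Lq^{-k/3}.
\end{equation}

\begin{lemma}\label{lem:weil}
For large $k$, every monomial with $M$ nonzero values is $M$-quasirandom.
\end{lemma}
\begin{proof}
Let $\V$ be the set of nonzero values, and let $\chi$ be a multiplicative character of order $M$. For nonzero $x$ and $u$, the indicator of $x^n=u^n$ is $M^{-1}\sum_{i=0}^{M-1}\chi^i(x/u)$. Expand the $L$ indicators in this way. The term with all exponents zero gives $M^{-L}$. Every other term involves $\sum_x\chi(P(x))$, where $P$ is monic, has at most $L$ distinct roots and is not an $M$-th power. Weil's theorem \cite[Thm.~5.41]{ln} bounds such a sum by $(L-1)q^{k/2}$. Allowing for the points $x=-y_l$, the error is at most $2Lq^{-k/2}\le q^{-k/3}$.
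\end{proof}

\section{Upper Bound for Arbitrary Functions}
In this section, each function value receives four parity words, and each message selects one of the four.

\begin{theorem}\label{thm:upper}
Let $0\le i<2t$, $r=N(4M,2t-i)$ and $\Gamma=V(r,2t)$. If
\[
M\ge\max\{4q\Gamma V(k,i),\,16k^2\Gamma^2\},
\]
then $r_f(k,t)\le r$ for every $f:\F_q^k\to\{1,\dots,M\}$.
\end{theorem}
\begin{proof}
Give each value four \emph{slots}. The slots of a message are those of its value. Take a code with $4M$ words, length $r$ and distance $2t-i$, and assign its words to the slots by a uniformly random bijection. Two slots \emph{collide} if they belong to different values and their words are within distance $2t$. For $X\subseteq\F_q^k$, a slot of $x\in X$ is \emph{blocked} if it collides with a slot of some $x'\in X$ with $d_H(x,x')\le i$.

Suppose that every nonempty $X$ contains a message with an unblocked slot. Starting from $X=\F_q^k$, repeatedly choose such a message $x$, let $p(x)$ be the word in that slot, and delete $x$ from $X$. Let $f(x)\ne f(x')$. If $d_H(x,x')\le i$, the choice made for the one deleted first ensures that $d_H(p(x),p(x'))>2t$. Otherwise the two encodings have distance at least $(i+1)+(2t-i)$. Hence $p$ defines an $(f,t)$-FCC.

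It remains to bound the probability that all slots are blocked in some nonempty $X$. Explore such an $X$, starting from a list containing one of its messages. At each step, take the first unmarked slot of a listed message, in list order. Choose a message $x'\in X$ and a slot of $x'$ that block it. Mark both slots, and append $x'$ to the list if its value is new. Stop after $k$ steps, or earlier if all slots of listed messages are marked.

Each step involves a slot absent from all earlier steps. So a prescribed sequence of $L\le k$ such collisions has probability at most $(\Gamma/(4M-2k))^L\le(\Gamma/(2M))^L$.

There are at most $q^k(4V(k,i))^k$ explorations with $k$ steps. Their total probability is at most $2^{-k}$.

If an exploration stops after $L<k$ steps with $m$ values, then $4m\le2L$. Its collisions are determined by the ordered list of values and the $L$ blocking slots. This gives at most $M^m(4m)^L\le M^{L/2}(2k)^L$ possibilities. The total probability is at most
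\[
\sum_{L\ge1}\frac L2\Bigl(\frac{k\Gamma}{\sqrt M}\Bigr)^L\le\frac29 .
\]
Since $2^{-k}+2/9<1$, a suitable bijection exists.
\end{proof}

\section{Sphere-Packing Bound for Quasirandom Functions}
In this section $q$, $1\le j\le t$ and $0<\varepsilon<1$ are fixed, and $k\to\infty$. Constants may depend on the fixed parameters. We assume that $f$ is $M$-quasirandom and that
\begin{equation}\label{eq:range}
M\le k^{h-\varepsilon},\qquad h=\min\{t,2j\}.
\end{equation}

\begin{theorem}\label{thm:packing}
If $f$ is $M$-quasirandom and \eqref{eq:range} holds, the redundancy $r$ of every $(f,t)$-FCC satisfies
\[
q^r\ge(1-o(1))\,M\,V(r,t-j).
\]
\end{theorem}

A ball of radius $j$ may contain far fewer than $M$ messages, so the usual packing argument does not apply. We use the following density bound instead.

\begin{proposition}\label{prop:density}
Let $A\subseteq f^{-1}(\V)$ and $1\le K=O(\log^jk)$. Suppose that
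\begin{enumerate}
\item[(i)] any two points of $A$ at distance $2j$ have the same value;
\item[(ii)] on each sphere of radius $h$, the points of $A$ have at most $K$ values.
\end{enumerate}
Then $|A|\le(1+o(1))q^k/M$.
\end{proposition}

Condition (ii) is essential, because a binary BCH code of distance $2j+1$ satisfies (i) and has density of order $k^{-j}$.

\begin{proof}[Proof of Theorem~\ref{thm:packing}]
We may assume $r=O(\log k)$, since otherwise the bound is immediate. By averaging, there is $z\in\F_q^r$ for which
\[
A=\{x\in f^{-1}(\V):d_H(p(x),z)\le t-j\}
\]
has density at least $(1-o(1))V(r,t-j)/q^r$. The FCC property gives (i). Let $x\in A$ have distance $h$ from $y$. There is $z'$ with $d_H(z,z')\le h-j$ and $d_H(z',p(x))\le t-h$. The word $(y,z')$ is within distance $t$ of $(x,p(x))$, so it determines $f(x)$. Thus (ii) holds with $K=V(r,h-j)=O(\log^jk)$, and Proposition~\ref{prop:density} applies.
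\end{proof}

The rest of the section proves Proposition~\ref{prop:density}. Let $T_ig(x)$ be the average of $g(x+e)$ over all $e$ of weight $i$. These operators are symmetric and commute. Put
\[
S=T_h,\quad U=T_{2j},\quad\nu_v=M\one_{f^{-1}(v)},\quad\gamma=k^{-\varepsilon/4},
\]
where $v\in\V$. The letter $Q$ stands for $S$ or $U$. A \emph{step} of $Q$ is one of the $D$ vectors $e$ over which it averages, and $M/D=O(k^{-\varepsilon})$. A quantity is \emph{moderate} if it is at most $k^{o(1)}$, and \emph{significant} if it is at least $k^{-o(1)}$.

The plan is as follows. For $a=M\one_A$, condition (i) bounds $\langle a,Ua\rangle$ by about $\E a$. If $U$ were positive semidefinite, this form would be at least $(\E a)^2$, which would finish the proof. Now $U$ is close to a positive semidefinite operator, but $a$ is so sparse that the difference could dominate. Lemma~\ref{lem:sampling} will exclude this by comparing averages over $A$ with averages over the whole space.

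\subsection{Local Consequences of Quasirandomness}
Call a function \emph{smooth} if it has the form $x\mapsto\E_e\psi(x+e)$, where $|\psi|\le1$ and the random vector $e$ takes no value with probability above $k^{-768t}$. A sum of $s$ independent steps equals a given vector with probability $O(k^{-s/2})$, because each coordinate used outside the support of that vector must be used twice. We can therefore fix a constant $s$ such that $S^s\psi$ and $U^s\psi$ are smooth whenever $|\psi|\le1$.

\begin{lemma}\label{lem:box}
Let $\Xi(x)=\xi(f(x+y_1),\dots,f(x+y_L))$, where $|\xi|\le1$, $L\le3$ and the $y_i$ are distinct. If $G$ is a product of at most seven smooth functions, then
\[
\E\,\Xi G=\bar\xi\,\E G+O(k^{-6t}).
\]
\end{lemma}
\begin{proof}
Subtract $\bar\xi$ from $\Xi$, and write $G(x)=\E\prod_{l=1}^7\psi_l(x+e_l)$ with independent $e_l$. After the substitution $x=y-\sum_le_l$, the $l$-th factor does not depend on $e_l$. Seven applications of Cauchy--Schwarz give
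\[
|\E\,\Xi G|^{128}\le\E\prod_{\eta\in\{0,1\}^7}\Xi\Bigl(y-\sum_le_l^{\eta_l}\Bigr),
\]
where $e_l^0,e_l^1$ are independent copies of $e_l$. The $128L$ arguments of $f$ on the right are distinct except with probability $O(k^{-768t})$. When they are distinct, the average over $y$ is exponentially small by \eqref{eq:transfer}.
\end{proof}

Call $y$ \emph{good} if the following hold for both choices of $Q$ and all $v\in\V$, where $e,e'$ range over the steps of $Q$:
\begin{enumerate}
\item[(G1)] $Q\nu_v(y)\le1+\gamma$;
\item[(G2)] $\E_e[\nu_v(y+e)\one_{e_c\ne0}]\le\gamma$ for each coordinate $c$;
\item[(G3)] the matrix $D^{-1}(\nu_v(y+e+e')-1)_{e,e'}$ has norm at most $\gamma$.
\end{enumerate}
The remaining points are \emph{bad}.

\begin{lemma}\label{lem:good}
The bad points have density $O(k^{-B})$ for every constant $B$.
\end{lemma}
\begin{proof}
Each condition follows from $\|X\|\le\gamma/2$ for a matrix of the form $X=D^{-1}\sum_z(\nu_v(y+z)-1)B_z$. For (G3), $B_z$ is the indicator matrix of $e+e'=z$. For (G1) and (G2), it is the scalar indicator of the relevant steps. In all cases $B_z$ is symmetric, $\|B_z\|\le1$, $\|\sum_zB_z^2\|\le D$ and $\|X\|\le M$.

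The matrix Bernstein inequality \cite{tropp} applies to independent centred symmetric matrices $X_z$ of order at most $D$ with $\|X_z\|\le\varrho$ and $\|\sum\E X_z^2\|\le\varrho$. It gives $\Pr[\|\sum X_z\|\ge\eta]\le2D\exp(-\eta^2/(3\varrho))$ for $0<\eta\le1$. Take $\varrho=M/D$ and $\eta=k^{-\varepsilon/3}$. In the independent model we obtain $\E\tr X^{2L}=O(Dk^{-2L\varepsilon/3})$ for each fixed $L$.

This trace has polynomially many terms, each involving at most $2L$ values of $f$. By \eqref{eq:transfer}, the same estimate holds for $f$ and uniform $y$. Markov's inequality with large $L$, followed by a union bound over $Q$, $v$ and $c$, completes the proof.
\end{proof}

\subsection{An Inverse Lemma}
Set $m=1+\lceil8/\varepsilon\rceil$ and $R=10t(m+s)$. A function is \emph{safe} if its support has distance more than $R$ from the bad points. Add a symbol $*$ with $\nu_*=1$. Fix $Q$, $v\in\V$ and $v'\in\V\cup\{*\}$, and put
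\[
\sigma=(1+\nu_v+\nu_{v'})/3,\qquad\kappa=\sigma-1.
\]
Then $1/3\le\sigma\le M$ and $|\kappa|\le2\sigma$. Define $Q_\sigma\phi=Q(\sigma\phi)$, $Q_\kappa\phi=Q(\kappa\phi)$ and $\langle\phi,\phi'\rangle_\sigma=\E\,\sigma\phi\phi'$. The operator $Q_\sigma$ is self-adjoint for this inner product.

At good points $Q\sigma\le2$. So if all points within one step of the support of $\phi$ are good, Cauchy--Schwarz gives
\[
\|Q_\sigma\phi\|_\sigma^2\le2\E\,\sigma Q(\sigma\phi^2)\le4\|\phi\|_\sigma^2 .
\]
On such functions, each of $Q_\sigma$, $Q_\kappa$ and $Q$ increases $\|\cdot\|_\sigma$ and the supremum norm by at most a constant factor.

\begin{lemma}\label{lem:walk}
If $\phi=O(1)$ and its support has distance more than $R/2$ from the bad points, then
\[
\|Q_\kappa^m\phi\|_\sigma^2\le O(\gamma)\|\phi\|_\sigma^2+O(k^{-3t}).
\]
\end{lemma}
\begin{proof}
Put $\phi'=Q_\kappa^m\phi$. The left side equals
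\[
\E\,\sigma(x_0)\phi'(x_0)\kappa(x_1)\cdots\kappa(x_m)\phi(x_m),
\]
where $x_0,\dots,x_m$ is a random walk with uniform start.

First consider the walks in which two steps share a coordinate. Use $|\kappa|\le2\sigma$ and $2|\phi'(x_0)\phi(x_m)|\le\phi'(x_0)^2+\phi(x_m)^2$, and sum over the walk from the corresponding end. By (G2), a step that reuses a coordinate contributes a factor $O(\gamma)$. Every other step contributes $O(1)$. The total is $O(\gamma)\|\phi\|_\sigma^2$.

The other walks can be generated as follows. Choose random disjoint blocks $I_1,\dots,I_m$ of $n_0=\lfloor k/\log^2k\rfloor$ coordinates each. Then choose the $l$-th step uniformly among the $D_0$ steps supported in $I_l$, and let $Q_l$ denote this average. Note that $M/D_0\le k^{-\varepsilon/2}$. Fix the blocks. On each coset of the subspace supported on their union, we must bound the bilinear form of
\[
W=\sigma^{1/2}Q_1\kappa Q_2\cdots\kappa Q_m\sigma^{1/2}
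\]
at the vectors $\sigma^{1/2}\phi'$ and $\kappa\sigma^{-1/2}\phi$.

We estimate $\E\tr(WW^{\mathsf T})^{n_0}$ in the independent model. The trace is a sum over closed walks made of $2n_0$ segments of $m$ steps. The junctions carry $\sigma$, and the other positions carry $\kappa$. A vertex visited $i$ times contributes at most $2^iM^{i-1}$ in absolute expectation. So a walk with $z$ distinct vertices contributes at most $(2/D_0)^{2mn_0}M^{2mn_0-z}$. It contributes zero unless every vertex visited only once is a junction, which forces $z\le(m+1)n_0$.

To count these walks, record for each segment its last position, possibly the initial one, that is occupied by a previously visited vertex. Record also which vertex this is. There are at most $2m(m+1)n_0$ choices. The steps of a segment lie in different blocks, so this record determines the segment up to that position. Each later step has at most $D_0$ choices and reaches a new vertex. Hence there are at most $q^{mn_0}(2m(m+1)n_0)^{2n_0}D_0^z$ such walks. Summing over $z$ gives, for a constant $C$,
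\[
\E\tr(WW^{\mathsf T})^{n_0}\le(Cn_0)^{2n_0}(M/D_0)^{(m-1)n_0}\le k^{-2n_0}.
\]

Each walk has at most $2mn_0\le k$ vertices. By \eqref{eq:transfer}, passing to $f$ and a uniform coset adds at most $(qM)^{O(n_0)}q^{-k/3}=q^{-k/3+o(k)}\le k^{-2n_0}$. Therefore $\|W\|\le k^{-1/2}$ on all but a fraction $2k^{-n_0}$ of the cosets. The exceptional cosets contribute $O(k^{-3t})$, since the integrand is polynomially bounded. The others contribute $O(k^{-1/2})\|\phi\|_\sigma^2$.
\end{proof}

\begin{lemma}\label{lem:inverse}
Let $w,u$ be safe, with $|w|,|u|\le3\sigma$ and $\E|w|,\E|u|\le\alpha$, where $\alpha\ge k^{-2t}$. Then $|\langle w,Qu\rangle|=O(\alpha)$. If $|\langle w,Qu\rangle|\ge\theta\alpha$ for a significant $\theta\le1$, then
\[
\|Q^sw\|^2=\Omega(\theta^{2s(m+1)}\alpha).
\]
\end{lemma}
\begin{proof}
Put $\phi_l=Q_\sigma^l(w/\sigma)$ for $0\le l\le m+1$. Then $\phi_l=O(1)$ and $\|\phi_l\|_\sigma=O(\sqrt\alpha)$. The first claim follows from $\langle w,Qu\rangle=\langle\phi_1,u/\sigma\rangle_\sigma$.

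For the second claim, the same identity gives $\|\phi_1\|_\sigma=\Omega(\theta\sqrt\alpha)$. Every self-adjoint operator $X$ satisfies
\begin{equation}\label{eq:convex}
\|X\phi\|^l\le\|X^l\phi\|\,\|\phi\|^{l-1}.
\end{equation}
Hence $\|\phi_{m+1}\|_\sigma=\Omega(\theta^{m+1}\sqrt\alpha)$. Since $Q_\sigma-Q_\kappa=Q$,
\[
\phi_{m+1}=Q_\kappa^m\phi_1+\sum_{l=1}^mQ_\kappa^{m-l}Q\phi_l .
\]
By Lemma~\ref{lem:walk}, some $1\le l\le m$ has $\|Q\phi_l\|_\sigma=\Omega(\theta^{m+1}\sqrt\alpha)$. A change of variables shows that $\|Q\phi_l\|_\sigma^2-\|Q\phi_l\|^2$ equals
\[
\E_{y,e,e'}\,\kappa(y+e+e')\phi_l(y+e)\phi_l(y+e'),
\]
which is $O(\gamma\alpha)$ by (G3). Applying \eqref{eq:convex} to $Q$ now gives
\begin{equation}\label{eq:large}
\|Q^s\phi_l\|=\Omega(\theta^{s(m+1)}\sqrt\alpha).
\end{equation}

It remains to pass from $\phi_l$ to $w$. For $1\le i<l$, put $g=Q^s(\kappa\phi_i)$ and $G=Q^sg$. Then $G$ is a bounded multiple of a smooth function, $\|G\|=O(\sqrt\alpha)$, and $\|g\|^2=\langle\phi_{i-1},Q_\kappa G\rangle_\sigma$. Expand $\|Q_\kappa G\|_\sigma^2$ over two steps $e,e'$ and apply Lemma~\ref{lem:box}. In the independent model, $\sigma(x)\kappa(x+e)\kappa(x+e')$ has mean zero if $e\ne e'$, and mean at most $M$ otherwise. Thus
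\[
\|Q_\kappa G\|_\sigma^2\le(M/D)\|G\|^2+O(M^3k^{-6t})=O(k^{-\varepsilon}\alpha),
\]
and so $\|g\|=O(\gamma\sqrt\alpha)$. Since $Q^s\phi_{i+1}=Q(Q^s\phi_i+g)$ and $\phi_1=Qw$, we obtain $\|Q^s\phi_l\|\le\|Q^sw\|+O(\gamma\sqrt\alpha)$. Together with \eqref{eq:large}, this proves the lemma.
\end{proof}

\subsection{Localising the Function Values}
Let $A$ be as in Proposition~\ref{prop:density}. By Lemma~\ref{lem:good}, deleting its points within distance $3R$ of a bad point removes only $o(q^k/M)$ points, and we assume this done. Put $a_v=\nu_v\one_A$ and $a=\sum_va_v$. Conditions (ii) and (G1) give $Sa\le2K$ everywhere, so $\E a\le2K$.

Lemma~\ref{lem:inverse} concerns two values at a time. To sum it over all pairs, we show that only moderately many values matter near a typical point. For an averaging operator $X$, define
\[
\Phi(X,\delta)=\sum_v\E\min\{Xa_v,\delta\}.
\]

\begin{lemma}\label{lem:stable}
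For every significant $\tau$ there is a significant $\delta$ with $\Phi(S^s,\delta)\le\tau$ and $\Phi(QS^{3s},\delta)\le\tau$.
\end{lemma}
\begin{proof}
Condition (ii) gives $\Phi(S,\delta)\le K\delta$. We claim that, for $1\le l\le3s+2$ and $\delta\ge4\gamma$,
\begin{equation}\label{eq:double}
\Phi(S^{2l},\delta^3)\le4\Phi(S^l,\delta)+8K\delta .
\end{equation}
Fix $v$ and put $g=S^la_v$, $G=S^lg$, $H=\{g\ge\delta\}$ and $\eta=S^l\one_H\le G/\delta$. At a point with $G(y)>0$, write $G(y)=\E\,a_v(y+e+e')$, where $e,e'$ are independent sums of $l$ steps.

The terms with both $y+e$ and $y+e'$ in $H$ contribute at most $\eta(y)^2+\gamma\eta(y)$. To see this, replace $a_v$ by $\nu_v$, condition on all but one step of each sum, and apply (G3) and then Jensen's inequality. The remaining terms contribute at most $2S^l(g\one_{H^c})(y)$. Therefore
\[
G\le(G/\delta)(G/\delta+\gamma)+2S^l(g\one_{H^c}).
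\]
Where $G\le\delta^2/4$, this gives $G\le4S^l(g\one_{H^c})$. Elsewhere $\delta^3\le4\delta G$. Averaging and summing over $v$ proves \eqref{eq:double}.

By concavity, $\Phi(X,\delta)\le\Phi(T_iX,\delta)$. So a bounded number of applications of \eqref{eq:double} handles all powers of $S$ up to $S^{3s+2}$. Finally, the step distributions of $T_{2h-2j}U$ and $S^2$ are both within total variation $O(1/k)$ of that of $T_{2h}$. Hence $\Phi(US^{3s},\delta)\le\Phi(S^{3s+2},\delta)+O(K/k)$.
\end{proof}

Apply the lemma with $\tau=1/\log k$, fix the resulting $\delta$, and define
\[
\omega_v=S^s\one_{\{S^sa_v\ge\delta\}},\qquad b=\sum_va_v\omega_v .
\]
Each $\omega_v$ is smooth and safe, and takes values in $[0,1]$. Moreover,
\[
\omega_v\le S^{2s}a_v/\delta,\quad\sum_v\omega_v\le2K/\delta,\quad\E(a-b)=o(1),
\]
where the last estimate follows from $\E(a-b)\le\Phi(S^s,\delta)$.

We also need wider cutoffs $\omega_v^+=S^s\one_{\{QS^{3s}a_v\ge\delta'\}}$, with $\delta'$ significant. These too are smooth and safe, take values in $[0,1]$, and have a moderate sum. They satisfy
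\begin{equation}\label{eq:wide}
\sum_v\langle Q\omega_v,1-\omega_v^+\rangle\le\Phi(QS^{3s},\delta')/\delta .
\end{equation}
By Lemma~\ref{lem:stable}, a suitable $\delta'$ makes the right side smaller than any prescribed significant quantity. Set $\omega_*=\omega_*^+=1$. From now on $v$ ranges over $\V$, and $v'$ over $\V\cup\{*\}$.

\subsection{Comparing Sparse and Full Averages}
\begin{lemma}\label{lem:replace}
Let $w_v=(\nu_v-1)\omega_v\Psi_v$, and suppose that $|\Psi_v|\le\Lambda$ and $|u_v|\le\Lambda(1+b)$ with $\Lambda$ moderate. If $|\sum_v\langle w_v,Qu_v\rangle|$ is significant, then so is $|\sum_v\langle w_v,g_v\rangle|$ for some functions $g_v$ with a common moderate bound. Each $g_v$ is a linear combination, with bounded coefficients, of $M+1$ products of two smooth functions.
\end{lemma}
\begin{proof}
By scaling, assume $\Lambda=1$. Let $\tau\le1$ be a significant lower bound on the absolute value of the given sum. Since $1+b\le\sum_{v'}\nu_{v'}\omega_{v'}$, we can write $u_v=\sum_{v'}u^0_{vv'}$ with $|u^0_{vv'}|\le\nu_{v'}\omega_{v'}$. Put
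\[
w_{vv'}=w_v\omega_{v'}^+,\qquad u_{vv'}=u^0_{vv'}\omega_v^+ .
\]
Let $x'$ be one random step from a uniform $x$. The given sum differs from $\sum_{v,v'}\langle w_{vv'},Qu_{vv'}\rangle$ by at most
\begin{multline*}
\sum_{v,v'}\E\,(\nu_v(x)+1)\nu_{v'}(x')\,\omega_v(x)\omega_{v'}(x')\\
\times\bigl[(1-\omega_{v'}^+(x))+(1-\omega_v^+(x'))\bigr].
\end{multline*}
By Lemma~\ref{lem:box}, we may replace $(\nu_v(x)+1)\nu_{v'}(x')$ by $2$ at a total cost of $O(M^4k^{-6t})$. What remains is at most $4(1+2K/\delta)$ times the left side of \eqref{eq:wide}. Choose $\delta'$ so that the difference is at most $\tau/2$.

Let $\alpha_{vv'}=\E|w_{vv'}|+\E|u_{vv'}|+k^{-2t}$. The sum $\sum_{v'}\omega_{v'}^+$ is moderate. So are $\sum_{v'}\E\,\omega_{v'}$ and, by Lemma~\ref{lem:box}, $\sum_{v'}\E\,\nu_{v'}\omega_{v'}$. Hence $\sum\alpha_{vv'}\le\Lambda'$ for a moderate $\Lambda'\ge1$.

Put $\theta=\tau/(4\Lambda')$. The pairs with $|\langle w_{vv'},Qu_{vv'}\rangle|\ge\theta\alpha_{vv'}$ contribute at least $\tau/4$ in absolute value. By the first part of Lemma~\ref{lem:inverse}, their $\alpha_{vv'}$ sum to $\Omega(\tau)$. By the second part, $\sum_{v,v'}\|Q^sw_{vv'}\|^2$ is significant. This sum equals $\sum_v\langle w_v,g_v\rangle$ for
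\[
g_v=\sum_{v'}\omega_{v'}^+\,Q^{2s}w_{vv'} .
\]
Since $|Qw_{vv'}|=O(1)$ by (G1), these functions have the required form.
\end{proof}

\begin{lemma}\label{lem:sampling}
If $|u|\le\Lambda(1+b)$ with $\Lambda$ moderate, then $Uu$ has a moderate bound and, for some $c>0$,
\[
\E\,b(Uu)^2\le K\|Uu\|^2+O(k^{-c}).
\]
\end{lemma}
\begin{proof}
The first claim follows from $Ua\le(1+o(1))T_{2j-h}Sa=O(K)$. Let $Z_v=\{Sa_v>0\}$. Then $S\one_{Z_v}=1$ on the support of $a_v$, and $\sum_vS\one_{Z_v}\le K$ by (ii). Therefore $\E\,b(Uu)^2\le K\|Uu\|^2+J$, where
\[
J=\sum_v\E\,(\nu_v-1)\,\omega_v\cdot Uu\cdot Uu\cdot S\one_{Z_v}.
\]
Suppose that $J$ is not $O(k^{-c})$ for any $c>0$. Then $|J|$ is significant along a subsequence. Apply Lemma~\ref{lem:replace} to the last three factors in turn, each time absorbing the other two into $\Psi_v$. We obtain a significant sum of $O(M^4)$ terms, each a bounded multiple of $\E(\nu_v-1)G$ with $G$ a product of seven smooth functions. By Lemma~\ref{lem:box}, this sum is $O(M^5k^{-6t})=O(k^{-t})$, a contradiction.
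\end{proof}

\subsection{Proof of the Density Bound}
\begin{proof}[Proof of Proposition~\ref{prop:density}]
Let $d$ be an odd integer with $d\sim(\log k)^{2/3}$. The Chebyshev polynomial $C_d$ is odd, has $|C_d'(0)|=d$, and satisfies $|C_d(\lambda)|\le\min\{1,d|\lambda|\}$ on $[-1,1]$. Hence
\[
\rho(\lambda)=\Bigl(\frac{C_d(\lambda)}{d\lambda}\Bigr)^{2j},\qquad
\pi(\lambda)=\Bigl(\frac{1-\rho(\lambda)}{\lambda^2}\Bigr)^j
\]
are polynomials, and $\pi(1)=1-o(1)$. On $[-1,1]$ we have $\pi\ge0$ and
\[
0\le\lambda^{2j}-\lambda^{4j}\pi(\lambda)\le j\lambda^{2j}\rho(\lambda)\le jd^{-2j}.
\]
The absolute values of the coefficients of $\pi$ sum to $2^{O(d)}$, which is moderate.

The operator $P=U\pi(T_1)U$ is positive semidefinite, and it multiplies constants by $\pi(1)$. Put $\Delta=U-P$. Since $\|U-T_1^{2j}\|=O(1/k)$,
\begin{equation}\label{eq:small}
K\|\Delta\|\le K(jd^{-2j}+k^{-1+o(1)})=o(1).
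\end{equation}

We have $\Delta g=U(g-\pi(T_1)Ug)$. Hence both $\Delta b$ and $\Delta^2b$ are of the form $Uu$ covered by Lemma~\ref{lem:sampling}. Write $\beta=\E b\le2K$, and let $c>0$ decrease from line to line. Cauchy--Schwarz and Lemma~\ref{lem:sampling} give
\[
\|\Delta b\|^2=\langle b,\Delta^2b\rangle\le\sqrt{\beta K}\,\|\Delta\|\,\|\Delta b\|+O(k^{-c}).
\]
Thus $\|\Delta b\|\le\sqrt{\beta K}\|\Delta\|+O(k^{-c})$. In the same way,
\[
|\langle b,\Delta b\rangle|\le\sqrt{\beta K}\,\|\Delta b\|+o(1)\le\beta K\|\Delta\|+o(1).
\]

If $x\in A$ has value $v$, then (i) and (G1) give $Ub(x)\le U\nu_v(x)\le1+\gamma$. Consequently,
\[
\pi(1)\beta^2\le\langle b,Pb\rangle\le(1+\gamma+K\|\Delta\|)\beta+o(1).
\]
By \eqref{eq:small}, $\beta\le1+o(1)$. Since $M|A|/q^k=\E a=\beta+o(1)$, the proof is complete.
\end{proof}

\section{Optimal Redundancy for Monomial Mappings}
In this section $f(x)=x^n$ and $M=(q^k-1)/\ell$, with $\ell=\gcd(n,q^k-1)$. We begin with a bound for all parameters. It rests on the same fact about roots of unity as the distance computation in \cite{source}.

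\begin{theorem}\label{thm:order}
For all $q,k,t,n$,
\begin{equation}\label{eq:first}
q^{r_f(k,t)}\ge\tfrac12\min\{M,V(k,t)\}.
\end{equation}
Moreover, with constants depending only on $q$,
\[
r_f(k,t)=\Theta\bigl(t+\log\min\{M,V(k,t)\}\bigr).
\]
\end{theorem}
\begin{proof}
For $e\ne e'$, the equation $(x+e)^n=(x+e')^n$ means that $x+e=\zeta(x+e')$ with $\zeta^n=1$ and $\zeta\ne1$. It therefore has $\ell-1<q^k/M$ solutions. Put $V=V(k,t)$. Some ball of radius $t$ contains at most $V+V^2/M$ ordered pairs with equal values. By Cauchy--Schwarz, $f$ takes at least $MV/(M+V)$ values on this ball. These values need distinct parity words, which proves \eqref{eq:first}. Also $r_f(k,t)\ge2t$ by \eqref{eq:known}.

For the upper bound, colour the messages so that any two with different values and distance at most $2t$ get different colours. The function $f$ does this with $M+1$ colours, and a greedy colouring needs at most $V(k,2t)\le V^2$. Encode the colour with a Gilbert--Varshamov code of distance $2t$.
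\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:main}
Let $q=2$, fix $t$, and let $k\to\infty$, with arbitrary exponents and bases.
\begin{enumerate}
\item[(a)] $r_f(k,t)=\min\{\log M,t\log k\}+O(\log\log k)$.
\item[(b)] If $M\ge k^t$, then $r_f(k,t)=t\log k+O(1)$.
\item[(c)] If $M=k^{\mu+o(1)}$, where the constant $\mu\in[0,t)$ is not a positive even integer, then
\begin{align*}
r_f(k,t)={}&\log M+(t-1-\lfloor\mu/2\rfloor)\log\log(4M)\\&+O(1).
\end{align*}
\end{enumerate}
In each case the upper bound holds for every function on $\F_2^k$ with at most $M+1$ values.
\end{theorem}
\begin{proof}
Parts (a) and (b) follow from \eqref{eq:first} and \eqref{eq:known}--\eqref{eq:bch2}.

For (c), put $j=\lfloor\mu/2\rfloor+1$. Then $j\le t$ and $\mu<\min\{t,2j\}$, so \eqref{eq:range} holds for some $\varepsilon>0$. Lemma~\ref{lem:weil} and Theorem~\ref{thm:packing} give $2^r\ge(1-o(1))MV(r,t-j)$ for $r=r_f(k,t)$. In particular $r+1=\Omega(\log(4M))$, and the lower bound follows by taking logarithms.

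If $\mu<2$, the upper bound follows from \eqref{eq:known} and \eqref{eq:bch2}. Otherwise $i=2j-2$ satisfies $2\le i<\mu$. Apply Theorem~\ref{thm:upper} with $M+1$ values. By \eqref{eq:bch2}, $\Gamma$ is polylogarithmic in $k$, so its hypothesis holds for large $k$. Hence every function with at most $M+1$ values has optimal redundancy at most $N(4(M+1),2(t-j+1))$, and \eqref{eq:bch2} completes the proof.
\end{proof}

\begin{example}
Let $m\to\infty$ through multiples of $5$, and let $k=m2^{m/5}$. The norm from $\F_{2^k}$ to $\F_{2^m}$ is the monomial with $n=(2^k-1)/(2^m-1)$. Here $M=2^m-1$ and $\mu=5$. For $t=6$, Theorem~\ref{thm:main} gives
\[
r_f(k,6)=m+3\log m+O(1).
\]
Encoding the value with a code of distance $12$ costs $m+5\log m+O(1)$ bits. Protecting the message costs $6m/5+6\log m+O(1)$ bits.
\end{example}

\begin{remark}
For $M\le k^t$, a uniformly random function into $\{1,\dots,M\}$ is $M$-quasirandom with probability $1-o(1)$. Indeed, by the bounded differences inequality, each of the $\exp(O(k^2))$ conditions fails with probability at most $2\exp(-2q^{k/3}/k^2)$. So, in the range of Theorem~\ref{thm:main}(c), its formula gives both the typical and the worst-case redundancy of functions on $\F_2^k$ with $M$ values, whether or not $M$ divides $2^k-1$.
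\end{remark}

\section{Conclusion}
For a fixed number of errors, we determined the optimal redundancy of binary FCCs for all monomial mappings up to $O(\log\log k)$ bits. In the regimes of Theorem~\ref{thm:main}(b) and (c) the error is $O(1)$, and monomials attain the worst case among functions with the same number of values. At the transitions $M=k^{\mu+o(1)}$ with $\mu<t$ a positive even integer, and just below $M=k^t$, a gap of $O(\log\log k)$ remains.

For fixed $q>2$ and non-integer $\mu\in(2,t)$, Theorems~\ref{thm:upper} and~\ref{thm:packing} place $r_f(k,t)$ between the Hamming bound and the optimal length for classical codes with $\Theta(M)$ words and distance $2t-\lfloor\mu\rfloor$. An efficient encoder for the construction, and a version of Theorem~\ref{thm:packing} for growing $t$, remain open.

\end{document}
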